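\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{example}[prop]{Example}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}

\def\err{\mathrm{err}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\L{\mathcal{L}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\title{From a Representative Voter to a Representative Jury on Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When preferences are intermediate on a median graph, one voter reproduces the direction of every strict majority. We ask whether a jury of $k$ voters, drawn from any vertices of the graph, can reproduce the size of every majority up to a number of seats that does not grow with $k$. We prove that such a bound holds throughout the class of median graphs of dimension at most $d$ if and only if $d\le 2$. The worst-case error is $\Theta(\log k)$ for every fixed $d\ge 4$, and it lies between $\Omega((\log k)^{1/6})$ and $O(\log k)$ for $d=3$. On median graphs that embed isometrically in $\Z^d$ the error is bounded in terms of $d$. Finally, for $m$ alternatives and an arbitrary median graph, error $O(\sqrt m\log m)$ is always achievable, and error $\Omega(\sqrt m)$ can be unavoidable when $k\ge m$.
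\end{abstract}

\section{Introduction}

Pairwise majority voting need not produce a ranking, let alone the ranking of any member of the society. It is therefore a notable feature of single-crossing profiles that they have a {\em representative voter}, who agrees with every strict majority \citep{Roth}. Building on the intermediate preferences of \citet{Grand}, \citet{Dem} extended this theorem from voters on a line to voters on a median graph. \citet{CPS} showed that every median graph carries an intermediate profile of distinct orders and that these orders form a Condorcet domain. Conversely, every Condorcet domain is contained in one obtained in this way \citep{PS}.

A representative voter tells us who wins each comparison, but not by how much. She cannot distinguish a majority of 51\% from one of 90\%, and so she cannot stand in for the society under a qualified majority rule or the Borda rule. For that we need a {\em jury} of $k$ voters in which, for every pair $(a,b)$, the supporters of $a$ against $b$ hold about their proportional number of seats. A random jury typically misses this number by about $\sqrt k$ seats. On a line, voters placed at equally spaced quantiles miss it by at most half a seat. Does this property of the line extend to median graphs, as the representative voter theorem does?

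We show that the answer depends on the dimension of the graph, that is, on the largest hypercube it contains. In dimension at most two the error is bounded by an absolute constant. In dimension three it can be arbitrarily large, and in every fixed dimension from four onwards its worst-case order is exactly $\log k$. If the dimension is unrestricted, no choice of jury has a better guarantee than giving all seats to the representative voter. The lower bounds need branching, because on median isometric subgraphs of $\Z^d$ the error is bounded for each $d$. We also determine the dependence on the number $m$ of alternatives up to a logarithmic factor: for large juries the worst-case error is about $\sqrt m$, whereas on the unrestricted domain it is at least linear in $m$.

To our knowledge the question has not been asked before. Work on proportional representation in these domains concerns committees of {\em alternatives} \citep{CPS,CE}. Outside restricted domains, \citet{MST} study the welfare achieved by random committees of voters, and \citet{HMPS} approximate pairwise shares, on average over pairs, by small weighted ensembles.

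Mathematically the problem is closest to the discrepancy of permutations. Two permutations have bounded discrepancy, three can have logarithmic discrepancy \citep{NNN,Franks}, and a fixed number never have more \citep{Bohus,SST}. These results do not settle our question in either direction. The cuts of a two-dimensional median graph need not be covered by two permutations. In the other direction, a juror may come from any vertex, and on a three-dimensional grid this freedom removes the three-permutation obstruction completely. Our logarithmic upper bound follows by standard methods from a theorem of \citet{Knill}. The main work is in dimension two, in the lower bounds, and in the results on $\Z^d$ and on alternatives.

\section{Preliminaries}

\subsection{Median graphs and halfspaces}

Let $G$ be a finite connected graph with vertex set $V$. It is a {\em median graph} if every three vertices have a unique {\em median}, a vertex lying on a shortest path between each two of them. A set of vertices is {\em convex} if it contains all shortest paths between its members. A {\em halfspace} is a nonempty convex set with nonempty convex complement. Two sets $H,K\subseteq V$ {\em cross} if $H\cap K$, $H\setminus K$, $K\setminus H$ and $V\setminus(H\cup K)$ are all nonempty. The {\em dimension} of a median graph is the largest dimension of a hypercube in it. The median graphs of dimension at most one are the trees.

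We use the following standard facts about median graphs \citep[see][]{BC,vdV}.
\begin{enumerate}
\item[(M1)] Pairwise intersecting convex sets have a common vertex.
\item[(M2)] For each edge $uv$, exactly one halfspace contains $u$ but not $v$.
\item[(M3)] The dimension is the largest number of pairwise crossing halfspaces.
\item[(M4)] Given a symmetric compatibility relation on a finite set, take as vertices all pairwise compatible subsets, and join two if they differ in one element. This {\em simplex graph} is median, and the vertices containing a given element form a halfspace.
\end{enumerate}

\subsection{Profiles and juries}

A {\em profile} assigns to each $v\in V$ a linear order $\succ_v$ on a set of $m$ alternatives. It is {\em intermediate} on $G$ if every set $V_{ab}=\{v\mid a\succ_v b\}$ is convex. An {\em electorate} is a probability distribution $\mu$ on $V$, where $\mu(v)$ is the share of voters located at $v$. For $x\in\R^V$ and $H\subseteq V$ we write $x(H)=\sum_{v\in H}x_v$.

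\begin{definition}
A {\em $k$-jury} is a vector $J\in\Z_{\ge0}^V$ with $J(V)=k$. The {\em quota} of $H\subseteq V$ is $k\mu(H)$, and the {\em error} of $J$ is
\[
\max_{a\ne b}\,|J(V_{ab})-k\mu(V_{ab})|.
\]
By $\err_d(k)$ we denote the supremum of the least error of a $k$-jury, taken over all median graphs of dimension at most $d$, all intermediate profiles on them, and all electorates.
\end{definition}

The weights are only a convenience. A positive rational $\mu$ can be made uniform by attaching to each vertex leaves that carry the same order. By continuity, $\err_d(k)$ is unchanged if we insist on one voter per vertex.

Each $V_{ab}$ is a halfspace, or else $\emptyset$ or $V$. Conversely, any halfspaces $H_1,\dots,H_q$ occur in an intermediate profile with $2q$ alternatives: everybody ranks the pairs $\{a_1,b_1\},\dots,\{a_q,b_q\}$ in this order, and $a_i\succ_v b_i$ exactly when $v\in H_i$. Hence, in studying $\err_d(k)$, we measure the error over all halfspaces. By (M2) this is the actual error for every intermediate profile whose orders are distinct.

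\begin{example}
Let $G$ be the cube $\{0,1\}^3$ and let $\mu$ be uniform on $000$, $011$, $101$ and $110$. For $k=2$ every halfspace has quota $1$. Any jury drawn from these four vertices has error $1$, while the jury $\{000,111\}$ has error $0$. So a lower bound must take account of vertices at which few or no voters are located.
\end{example}

\subsection{Locally narrow families}

A family of sets is {\em locally $d$-wide} if no $d+1$ of its members are pairwise incomparable under inclusion and have a common point. This property passes to the {\em traces} $H\cap Y$ of the members on any set $Y$. The next theorem was recently rediscovered, with a different proof, by \citet{Tomon}.

\begin{theorem}[\citealp{Knill}]
\label{knill}
For every $d$ there is a constant $c_d$ such that a locally $d$-wide family on $n\ge1$ points has at most $c_dn$ members.
\end{theorem}

Fix a vertex $o$ of a median graph $G$ of dimension at most $d$. Let $\F(G)$ consist of $V$ and the halfspaces that avoid $o$. Two incomparable members with a common point cross, so $\F(G)$ is locally $d$-wide by (M3). A jury has the same error on a set and on its complement, so it is enough to control $\F(G)$.

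\section{Juries with bounded error}

\subsection{Trees and lattice graphs}

We begin with a familiar rounding argument.

\begin{prop}
\label{trees}
On a tree, and on any Cartesian product of trees, every electorate has a $k$-jury with error less than $1$.
\end{prop}

\begin{proof}
Root the tree and distribute the seats downwards. Suppose the subtree at $v$ has received its quota rounded up or down. This number lies between the sum of the floors and the sum of the ceilings of the quotas of its parts, which are $\{v\}$ and the subtrees at the children of $v$. So each part can also receive its rounded quota. In a product every halfspace depends on one coordinate. We choose a jury for each marginal of $\mu$ and combine their members into $k$ tuples arbitrarily.
\end{proof}

In a subgraph of a product these tuples need not be vertices. Section~\ref{lower} shows that this can be a real obstruction. When the factors are paths, it costs only a constant.

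\begin{theorem}
\label{lattice}
If a median graph is an isometric subgraph of the grid $\Z^d$, then every electorate has, for every $k$, a $k$-jury with error at most $2\cdot3^{2d^3}$.
\end{theorem}

\begin{proof}
By (M2) the halfspaces have the form $\{x_i\le s\}$ or $\{x_i\ge s\}$. Let $W$ be a nonempty convex set. Two functions $\xi=\pm x_i$ and $\eta=\pm x_j$ with $i\ne j$ are in {\em conflict} on $W$ if no vertex of $W$ maximizes both over $W$. The conflict is {\em like-signed} if the two signs agree. There are fewer than $2d^2$ conflicts. By (M1),
\begin{equation}
\label{noconf}
\begin{gathered}
\text{if some $v\in V$ has $\xi(v)\ge\max\nolimits_W\xi$ and $\eta(v)\ge\max\nolimits_W\eta$,}\\
\text{then $\xi$ and $\eta$ are not in conflict on $W$.}
\end{gathered}
\end{equation}
In particular, passing to a convex subset creates no new conflict. Call $W$ {\em aligned} if, after reflecting some axes, it has no like-signed conflict.

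Suppose $W$ is aligned, perform the reflections, and let $\nu$ be an electorate on $W$. For $0<\theta<1$ let $q_i(\theta)$ be the least $s$ with $\nu(x_i\le s)\ge\theta$. The convex sets $W\cap\{x_i\ge q_i(\theta)\}$ and $W\cap\{x_i\le q_i(\theta)\}$, for $i=1,\dots,d$, intersect pairwise. For two of the same kind this follows from alignment. For two of different kinds it holds because their measures add up to more than $1$. By (M1), $q(\theta)\in W$. For any $k'$, the vertices $q((j-\frac12)/k')$ with $j=1,\dots,k'$ form a $k'$-jury for $\nu$ with error at most $\frac12$.

Now suppose $W$ is not aligned. Regard the conflicts as the edges of a multigraph on the axes. Reflecting an axis switches all its edges between like-signed and unlike-signed. By the balance criterion of \citet{Harary}, some cycle, possibly of length two, has an odd number of like-signed edges. For each conflict $(\xi,\eta)$ on this cycle choose a strictly decreasing continuous bijection $f\colon\R\to\R$ such that
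\[
\lfloor f(s)\rfloor=\max\{\eta(w)\mid w\in W,\ \xi(w)\ge s\}\qquad\text{for all }s\in\xi(W).
\]
The equation $\eta(t)=f(\xi(t))$ makes one coordinate of $t\in\R^d$ a monotone bijective function of another, decreasing exactly when the conflict is like-signed. The composition around the cycle is decreasing and so has a fixed point. Hence some $t\in\R^d$ satisfies all these equations.

Split $W$ into at most $3^d$ convex parts according to the signs, in $\{-,0,+\}$, of the numbers $x_i-t_i$. We claim that every nonempty part $W'$ loses a conflict. This is clear if some coordinate on the cycle is constant on $W'$. Otherwise, by parity, there is a conflict $(\xi,\eta)$ on the cycle for which $\xi-\xi(t)$ and $\eta-\eta(t)$ have the same sign on $W'$. The sign is not positive, because $\xi(w)>\xi(t)$ implies $\eta(w)\le f(\xi(w))<\eta(t)$. So it is negative, and
\[
\max\nolimits_{W'}\eta<\eta(t)<f(\max\nolimits_{W'}\xi).
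\]
By the choice of $f$ and \eqref{noconf}, the conflict disappears on $W'$.

Repeating this, we partition $V$ into at most $3^{2d^3}$ aligned sets. Give each its quota rounded up or down, with $k$ seats in total, and fill these seats as above using the conditional electorate. Each set contributes at most $\frac32$ to the error.
\end{proof}

\subsection{Dimension two}

\begin{theorem}
\label{round2}
There is an absolute constant $C$ with the following property. If $\F$ is a locally $2$-wide family on a finite set $V$ and $x\in\R^V$, then each coordinate of $x$ can be rounded up or down so that the resulting $y\in\Z^V$ satisfies $|y(H)-x(H)|\le C+1$ for all $H\in\F$.
\end{theorem}

We use iterative rounding in the manner of \citet{BF} and \citet{SL}. It requires a counting argument in which the number two cannot be replaced by a larger constant. The following lemma supplies it.

\begin{lemma}
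\label{gaps}
There is an absolute constant $c$ with the following property. Let $\L$ be a finite locally $2$-wide family of nonempty sets with $\ell\ge1$ minimal members. Then its non-minimal members can be partitioned into at most $c\ell$ chains so that every point lies in at most two gaps. Here the {\em gaps}, counted with multiplicity, are the minimal members of $\L$ and the differences of consecutive members of a chain.
\end{lemma}

\begin{proof}
For a nonempty $\B\subseteq\L$, the {\em $\B$-signature} of $H\in\L$ is $\{B\in\B\mid B\subseteq H\}$. The signatures form a locally $2$-wide family on the ground set $\B$. By Theorem~\ref{knill} there are at most $c_2|\B|$ of them.

Let $\B_0$ be the set of minimal members. Group the non-minimal members into {\em classes} by $\B_0$-signature. The members of a class have a common point, so no three of them are pairwise incomparable. From each class remove the least member for as long as there is one; this gives the {\em lower chain}. Then remove the greatest member for as long as there is one; this gives the {\em upper chain}. What remains, if anything, has two minimal and two maximal members. By Dilworth's theorem it splits into two {\em twin chains}, whose bottoms are incomparable and whose tops are incomparable. Let $\C_0$ be the set of all these chains, at most four per class.

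For $i=1,2$, let $\B_i$ consist of $\B_{i-1}$ and the tops of the chains in $\C_{i-1}$. Obtain $\C_i$ by cutting the chains of $\C_0$ into maximal segments of constant $\B_i$-signature. Then $\C_i$ refines $\C_{i-1}$. The $\B_i$-signature determines the class, so $|\C_i|\le4c_2|\B_i|$ for $i=0,1,2$. Hence $|\C_2|\le c\ell$ for an absolute constant $c$. We show that $\C_2$ is the required partition.

From now on we also regard each minimal member as a class of its own and as a one-element chain of every $\C_i$, carrying one gap. We note:
\begin{itemize}
\item[($*$)] Let $v$ lie in a gap, let $i\in\{1,2\}$, and let $B\in\B_i$ contain $v$ and belong to a different class from the gap. Then $B$ is contained in no member of the $\C_i$-chain carrying the gap.
\end{itemize}
If the gap is a minimal member, this is immediate. If it is $H^+\setminus H^-$, then $B\not\subseteq H^-$, and all members of the chain have the $\B_i$-signature of $H^-$.

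Suppose that $v$ lies in three gaps. Two gaps of one class are disjoint unless they lie on different twin chains. This leaves two cases.

{\em Case 1: the gaps belong to three different classes.} Number them by nondecreasing size of the $\B_0$-signature, with minimal members first. Then no member of a later class is contained in a member of an earlier one. For $i=1,2,3$ let $A_i$ be the top of the $\C_{i-1}$-chain carrying the $i$th gap. All three sets contain $v$, and $A_1\in\B_1$, $A_2\in\B_2$. By ($*$), $A_1\not\subseteq A_2$, $A_1\not\subseteq A_3$ and $A_2\not\subseteq A_3$. So they are pairwise incomparable, a contradiction.

{\em Case 2: two gaps lie on the twin chains of one class, and the third lies in another class.} Let $\Lambda$ and $\Lambda'$ be the $\B_0$-signatures of these two classes. Let $U$ be the third gap if it is a minimal member, and otherwise the larger of the two sets defining it. Thus $v\in U$.

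If $\Lambda'\not\subseteq\Lambda$, consider $U$ and the two twin tops. All three contain $v$. The signatures show that neither top contains $U$, and ($*$) shows that neither is contained in $U$.

If $\Lambda'\subseteq\Lambda$, consider $U$ and the two twin bottoms. All three contain a member of $\Lambda'$, so they have a common point. Neither bottom contains $U$, since neither contains $v$. If a bottom were contained in $U$, then $U$ would be non-minimal with signature $\Lambda$, and so would belong to the same class.

In both subcases we have three pairwise incomparable sets with a common point, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{round2}]
Take $c$ to be an integer and put $C=2c+2$. Start with $y=x$, and let $X$ denote the current set of non-integer coordinates of $y$. Call $H\in\F$ {\em active} if $|H\cap X|>C$, and {\em tight} if it is active and $y(H)\in\Z$. Let $\L$ be the family of traces on $X$ of the tight sets.

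We claim that $|\L|<|X|$ whenever $X\ne\emptyset$. We may assume that $\L\ne\emptyset$ and apply Lemma~\ref{gaps}. Each of the $\ell$ minimal members has at least $C+1$ points. There are at least $|\L|-(c+1)\ell$ other gaps. Each of these is a nonempty set of non-integer coordinates with an integer sum, so it has at least two points. Therefore
\[
2|X|\ \ge\ (C+1)\ell+2\bigl(|\L|-(c+1)\ell\bigr)\ >\ 2|\L|.
\]

It follows that some nonzero vector supported on $X$ sums to zero on every tight set. Move $y$ in this direction until another coordinate becomes an integer or another active set becomes tight. Each step shrinks $X$, or keeps $X$ and adds a tight set. So the process ends with $y\in\Z^V$, and every coordinate has been rounded up or down. While $H$ is active, $y(H)$ stays between $\lfloor x(H)\rfloor$ and $\lceil x(H)\rceil$. Afterwards at most $C$ of its coordinates change, each by less than $1$.
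\end{proof}

\begin{cor}
\label{dim2}
$\err_2(k)\le2C+2$ for all $k$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{round2} to $\F(G)$ and $x=k\mu$. Since $V\in\F(G)$, adding or removing at most $C+1$ jurors makes the total equal to $k$.
\end{proof}

\section{Dimension three and higher}

\subsection{An upper bound}

The following argument is the halving method of \citet{Bohus}, with Theorem~\ref{knill} in place of the permutation structure.

\begin{theorem}
\label{upper}
For every fixed $d$ we have $\err_d(k)=O(\log k)$.
\end{theorem}

\begin{proof}
All constants may depend on $d$. The family $\F(G)$ has at most $c_d|Y|$ traces on any nonempty set $Y$. This has two standard consequences \citep[see][Chapter~5]{Mat}. First, the family has bounded VC-dimension, so some distribution $\mu'$ supported on $O(k^3)$ vertices agrees with $\mu$ to within $1/k$ on all its members. Second, the packing lemma of \citet{Haus} applies: for $1\le\delta\le|X|$, any collection of traces on $X$ that pairwise differ in at least $\delta$ points has size $O(|X|/\delta)$. Fix a constant $\delta\ge4$ for which this size is at most $|X|/4$.

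Start with $x=k\mu'$, and let $X$ be its set of non-integer coordinates. If $|X|\ge\delta$, take a maximal such collection of traces on $X$. Consider the polytope of vectors $y$ with $\lfloor x_v\rfloor\le y_v\le\lceil x_v\rceil$ that have the same sums as $x$ on these traces and on $X$. An extreme point has at most $|X|/4+1\le|X|/2$ non-integer coordinates. Replace $x$ by it. By maximality, this changes the sum on each member of $\F(G)$ by less than $\delta$. After $O(\log k)$ rounds fewer than $\delta$ non-integer coordinates remain, and we round them so as to keep the total $k$.
\end{proof}

\subsection{Lower bounds}
\label{lower}

The difficulty is to prevent the jury from exploiting unpopulated vertices. We take many copies of a rounding problem and spend one extra dimension on tying together the corresponding voters of all the copies. In most copies a juror can then only be a voter moved towards the origin.

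\begin{definition}
An {\em $r$-dimensional scheme} consists of an integer $M\ge1$ and a set $\I$ of $N\ge1$ items. Each item $I$ has a point $p(I)\in\Z_{>0}^r$ and a nonempty set $S(I)\subseteq\{1,\dots,M\}$. An {\em $E$-rounding} is an array $(z_{I,j})$, with $z_{I,j}\in\{-\frac12,\frac12,\frac32,\dots\}$ for $j\in S(I)$ and $z_{I,j}=0$ otherwise, such that
\begin{enumerate}
\item[(i)] $\sum_{I:\,p_i(I)\ge t}z_{I,j}\ge-E$ for all $j\le M$, $i\le r$ and $t\ge1$;
\item[(ii)] $\sum_jz_{I,j}\ge-E$ for every item $I$;
\item[(iii)] $\sum_{I,j}z_{I,j}\le0$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{rigid}
Let $E$ be a positive integer. If an $r$-dimensional scheme has no $E$-rounding, then $\err_{r+1}(k)\ge E$ for all $k\ge2E(MN)^3$.
\end{lemma}

\begin{proof}
Put $W=\frac12\sum_I|S(I)|\le MN/2$ and $Q=\lfloor k/W\rfloor\ge4E(MN)^2$.

{\em The graph.} For each $\sigma\le Q$ and $j\le M$ take a box $\{0,\dots,L\}^r$, where $L$ is the largest coordinate in the scheme. Identify the origins of these boxes to a single vertex $o$. The result is a median graph $B$ of dimension $r$. Let $Y$ be the tree whose root $\ast$ has the items as children, and in which each item $I$ has children $(I,1),\dots,(I,Q)$. Define convex subsets of $B$ by
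\[
B_{(I,\sigma)}=\bigcup_{j\in S(I)}\{b\text{ in box }(\sigma,j)\mid b\le p(I)\},\qquad B_I=\bigcup_\sigma B_{(I,\sigma)},\qquad B_\ast=B.
\]
Let $G$ be the subgraph of $B\times Y$ induced on the pairs $(b,y)$ with $b\in B_y$.

The sets $B_y$ grow towards the root. We can therefore travel from $(b,y)$ to $(b',y')$ inside $G$ by moving to the last common ancestor of $y$ and $y'$, then from $b$ to $b'$, and then to $y'$. So $G$ is an isometric subgraph. The median $y$ of three nodes of $Y$ is an ancestor of at least two of them, where a node counts as its own ancestor. As $B_y$ is convex, it follows that $G$ is closed under medians. Thus $G$ is a median graph of dimension at most $r+1$. Halfspaces of $B$ and of $Y$ induce halfspaces of $G$.

{\em The electorate.} For all $\sigma$, $I$ and $j\in S(I)$, give quota $\frac12$ to the vertex $(b,(I,\sigma))$, where $b$ is the point $p(I)$ of box $(\sigma,j)$. Give the remaining quota $k-QW<W$ to $(o,\ast)$.

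Suppose a $k$-jury has error at most $E$. Call a juror $(b,y)$ {\em free} if $y=\ast$. The $N$ branches of $Y$ at the root have total quota $QW$, so at most $F=W+EN$ jurors are free. Call $\sigma$ {\em good} if no free juror has $b\ne o$ in one of the boxes $(\sigma,j)$. At least $Q-F>0$ indices are good.

Consider a juror $(b,y)$ with $y$ in the branch of $I$. If $b\ne o$ lies in box $(\sigma,j)$, assign the juror to $(\sigma,I,j)$; note that $j\in S(I)$ and $b\le p(I)$. If $b=o$ and $y=(I,\sigma)$, assign the juror to $(\sigma,I,j)$ for some $j\in S(I)$. All other jurors remain unassigned.

Some good $\sigma$ is assigned at most $W$ jurors. Otherwise $(Q-F)(W+\frac12)\le k<(Q+1)W$, which gives $Q<2W+F(2W+1)\le4E(MN)^2$, a contradiction. Fix such a $\sigma$. For $j\in S(I)$ let $z_{I,j}+\frac12$ be the number of jurors assigned to $(\sigma,I,j)$. Then (iii) holds. Condition (ii) follows from the error bound on the halfspace $\{y=(I,\sigma)\}$. For (i), use the halfspace where $b$ lies in box $(\sigma,j)$ and $b_i\ge t$. Its quota is half the number of items with $j\in S(I)$ and $p_i(I)\ge t$. Since $\sigma$ is good, each juror in it is assigned to $(\sigma,I,j)$ for such an item. So $z$ is an $E$-rounding, contrary to the hypothesis.
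\end{proof}

For $r=3$ we use the Haar system, whose large discrepancy was exploited by \citet{Kun}. Condition (i) supplies inequalities in one direction only, as in the one-sided bound of \citet{NNN}.

\begin{theorem}
\label{dim4}
$\err_4(k)=\Omega(\log k)$.
\end{theorem}

\begin{proof}
Let $E$ be a positive integer, $h=8E+1$ and $M=1$. The items are the dyadic intervals $I=(\alpha,\gamma]\subseteq(0,2^h]$ of length at least $2$. If $\beta$ is the midpoint of $I$, put $p(I)=(\alpha+1,\,2^h-\beta,\,\gamma)$.

Suppose $z$ is an $E$-rounding, and let $t\in\{1,\dots,2^h\}$. By (i), the sums of $z_I$ over $\alpha\ge t$, over $\beta<t$ and over $\gamma\ge t$ are each at least $-E$. By (iii), the sum over $\beta\ge t$ is then at most $E$. Hence
\[
\sum_Iz_I\bigl(\mathbf 1_{\alpha\ge t}-2\cdot\mathbf 1_{\beta\ge t}+\mathbf 1_{\gamma\ge t}\bigr)\ge-4E.
\]
The bracket equals $-1$ if $t$ is in the left half of $I$, $1$ if $t$ is in the right half, and $0$ if $t\notin I$. Starting from $(0,2^h]$, pass to the left half if $z_I>0$ and to the right half if $z_I<0$. After $h$ steps we reach a $t$ for which the sum is at most $-h/2<-4E$, a contradiction. Since $N<2^h$, Lemma~\ref{rigid} gives $\err_4(k)\ge E$ for all $k\ge E\,2^{24E+4}$.
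\end{proof}

For $r=2$ the coordinates alone are too weak, and we also need (ii). The scheme encodes every play of a balancing game. The winning strategy, which selects indices at a common level and tracks a quadratic potential, is adapted from the carpool lower bound of \citet{Ajtai}.

\begin{theorem}
\label{dim3}
$\err_3(k)=\Omega((\log k)^{1/6})$.
\end{theorem}

\begin{proof}
Let $E$ be a positive integer and $M=2048E^3$. Take an ordered rooted tree of depth $2M$ in which every node of smaller depth has one child for each nonempty subset of $\{1,\dots,M\}$. The items are the nodes other than the root, and $S(I)$ is the subset labelling $I$. Let $p_1$ and $p_2$ be the positions in preorder when children are visited from left to right and from right to left, respectively. The root has position $0$.

Suppose $z$ is an $E$-rounding. For a node $u$, let $\pi(u)$ be the path from the root to $u$, and let $u'$ be the leftmost leaf of the subtree at $u$. The items off $\pi(u)$ form the disjoint union of $\{p_1>p_1(u)\}$ and $\{p_2>p_2(u')\}$. By (i),
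\[
g_j(u):=2E-\sum_{I\notin\pi(u)}z_{I,j}\ \le\ 4E.
\]
These numbers are multiples of $\frac12$, and $g_j(I)=g_j(u)+z_{I,j}$ when $I$ is a child of $u$. Put $\Phi(u)=\sum_j\max(g_j(u),0)^2$, so that $\Phi\le16E^2M$. At the root the $g_j$ have average at least $2E$ by (iii), so $\Phi\ge4E^2M$ there.

Let $u$ be an internal node with $\Phi(u)\ge4E^2M$. At least $M/4$ of the $g_j(u)$ are positive, and these take at most $8E$ values. So some value $g\in[\frac12,4E]$ is shared by a set $S$ of at least $M/(32E)=64E^2$ indices. Let $I$ be the child labelled $S$. Since $g+z_{I,j}\ge0$ and $|z_{I,j}|\ge\frac12$ for $j\in S$, condition (ii) gives
\[
\Phi(I)-\Phi(u)=\sum_{j\in S}\bigl(2gz_{I,j}+z_{I,j}^2\bigr)\ge-8E^2+16E^2=8E^2.
\]
After $2M$ such steps $\Phi\ge20E^2M$, a contradiction. Since $N\le2^{M(2M+1)}$, Lemma~\ref{rigid} gives $\err_3(k)\ge E$ for all $k\ge2^{O(E^6)}$.
\end{proof}

Together with Corollary~\ref{dim2} and Theorem~\ref{upper}, this answers our question.

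\begin{cor}
The function $\err_d(k)$ is bounded in $k$ if and only if $d\le2$. For every fixed $d\ge4$ we have $\err_d(k)=\Theta(\log k)$.
\end{cor}

When the dimension is unrestricted, every jury may be unanimous on some comparison that splits the electorate almost evenly.

\begin{prop}
$\sup_d\err_d(k)=k/2$ for every $k$.
\end{prop}

\begin{proof}
By (M1) some vertex lies in all halfspaces of measure greater than $\frac12$. Giving it every seat yields error at most $k/2$. For the converse, take the simplex graph whose vertices are the pairwise intersecting families of $s$-subsets of $\{1,\dots,2s+k\}$. Let $\mu$ be uniform on the $2s+k$ families that consist of all $s$-sets through a given point. The halfspace of each $s$-set has measure $s/(2s+k)$. By the theorem of \citet{Lov} on Kneser graphs, $k$ intersecting families cannot cover all the $s$-sets. So every jury has error at least $ks/(2s+k)$, which tends to $k/2$ as $s$ grows.
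\end{proof}

\section{The number of alternatives}

We now allow any dimension and bound the error in terms of $m$.

\begin{theorem}
\label{alts}
\begin{enumerate}
\item[(a)] If a profile on $m\ge2$ alternatives is intermediate on a median graph, then every electorate has, for every $k$, a $k$-jury with error $O(\sqrt m\log m)$.
\item[(b)] For all sufficiently large $m$ and every $k\ge m$, there are such a profile and an electorate for which every $k$-jury has error $\Omega(\sqrt m)$.
\end{enumerate}
\end{theorem}

For (a) we show that the cuts of the profile can be arranged on $m-1$ trees. Fix a vertex $o$, and name the alternatives so that $1\succ_o2\succ_o\dots\succ_om$. A family is {\em laminar} if any two members are nested or disjoint.

\begin{lemma}
\label{laminar}
The distinct nonempty sets $V_{ba}$ with $a<b$ can be partitioned into $m-1$ laminar families.
\end{lemma}

\begin{proof}
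Assign each such set $H$ to the least $b$ for which $H=V_{ba}$ with some $a<b$. None of the sets contains $o$, so it suffices to show that two sets assigned to the same $b$ do not cross. Suppose $H=V_{ba}$ and $K=V_{ba'}$ do, where $a<a'<b$. Restrict all orders to $\{a,a',b\}$. Three cyclic shifts of one order cannot all occur, because the median of their vertices agrees with the majority of the three on each pair.

The order at $o$ is $aa'b$. On $H\setminus K$ it is $a'ba$, and on $K\setminus H$ it is $aba'$. On $H\cap K$ the alternative $b$ is first. The order $baa'$ is excluded by $aa'b$ and $a'ba$, so the order there is $ba'a$. Outside $H\cup K$ the alternative $b$ is last. The order $a'ab$ is excluded by $aba'$ and $ba'a$, so the order there is $aa'b$. Thus $H=V_{a'a}$, contrary to the minimality of $b$.
\end{proof}

For (b), the copying in Lemma~\ref{rigid} would use too many alternatives. Instead we control the jurors by the linearity test of \citet{BLR}. We use the fact that if $f\colon\mathbb F_2^s\to\mathbb F_2$ differs from every linear function on at least a fraction $\delta$ of the points, then $f(x)+f(y)\ne f(x+y)$ for at least a fraction $\delta$ of the pairs $(x,y)$ \citep{BCHKS}. The next lemma thins out the test by random sampling, as in \citet{GS}.

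\begin{lemma}
\label{test}
There is an absolute constant $D$ such that, for every $n=2^s$, there is a list of $Dn$ triples $(x,y,x+y)$ covering $\mathbb F_2^s$ with the following property. A function at Hamming distance $t$ from the nearest linear function violates $f(x)+f(y)=f(x+y)$ on at least $t$ of the triples.
\end{lemma}

\begin{proof}
Let $D$ be large. For each $x$ choose $D$ independent uniform values of $y$. After subtracting the nearest linear function, we may assume that $f$ has support of size $t=\delta n\ge1$.

Let $\delta\le1/32$. Each of the $Dt$ triples with $f(x)=1$ is satisfied with probability at most $2\delta$. So the probability that at least half of them are satisfied is at most $2^{Dt}(2\delta)^{Dt/2}=(8\delta)^{Dt/2}$. There are at most $(e/\delta)^t$ supports, so the failure probability for this $t$ is at most $4^{-t}$. The sum over $t$ is less than $1/3$.

Let $\delta>1/32$. The expected number of violated triples is at least $Dn/32$. By Hoeffding's inequality, fewer than $Dn/64$ are violated with probability at most $\exp(-2Dn/64^2)$. The sum over at most $2^n$ functions is less than $1/3$, and $Dn/64\ge t$.
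\end{proof}

\begin{proof}[Proof of Theorem~\ref{alts}]
(a) By Carath\'eodory's theorem we may replace $\mu$ by a distribution with the same values $\mu(V_{ab})$ and with support of size $n\le\binom m2+1$. A laminar family consists of intervals of some ordering of the ground set. So by Lemma~\ref{laminar} it suffices to control the intervals of $m-1$ orderings of the support. The intervals of $t$ orderings of $n$ points have hereditary discrepancy $O(\sqrt t\log n)$ \citep{SST}. By \citet{LSV}, every real vector can be rounded coordinatewise with error at most twice the hereditary discrepancy. We round $k\mu$ in this way. The whole support is an interval, so the total can be corrected as in Corollary~\ref{dim2}.

(b) Let $n$ be the largest power of two with $8Dn\le m$, and take the list from Lemma~\ref{test}. A {\em view} is a triple of the list together with an assignment of bits to its points that satisfies its equation. Each triple has at most four views. Two views are compatible if they agree on their common points, as in \citet{FGLSS}. Let $G$ be the simplex graph of this relation. The halfspaces of the views occur in an intermediate profile with at most $8Dn$ alternatives, and we add unanimously ranked alternatives to reach $m$. For $\xi\in\mathbb F_2^s$, the views that agree with $x\mapsto\xi\cdot x$ form a vertex $v_\xi$.

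The matrix $A=((-1)^{\xi\cdot x})_{x,\xi}$ has $|\det A|=n^{n/2}$. For $\rho=n^{3/2}/6$, the set $\{u\mid\|Au\|_1\le\rho\}$ has volume $(2\rho)^n/(n!\,n^{n/2})<1$, so its integer translates miss some $w\in[0,1)^n$. Increase one coordinate of $w$ until the coordinates sum to $k$. Up to an integer translation, this moves $Aw$ by at most $n$ in the $1$-norm. Hence
\begin{equation}
\label{far}
\|A(a-w)\|_1\ge n^{3/2}/6-n\qquad\text{for all }a\in\Z^n.
\end{equation}
Let $\mu(v_\xi)=w_\xi/k$.

Consider a $k$-jury with error $E$. The halfspaces of the views of one triple are disjoint, and their quotas sum to $k$. So for each triple at most $4E$ jurors hold no view of it. Extend the views of each juror to a function $f$ on $\mathbb F_2^s$. This function can violate only triples of which the juror holds no view. By Lemma~\ref{test}, we can make all these functions linear by changing at most $4EDn$ values in total. Let $a_\xi$ be the number that become $x\mapsto\xi\cdot x$.

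Fix a point $x$ and a triple containing it. The sum of $(-1)^{f(x)}$ over the jurors differs from $(Aw)_x$ by at most $8E$. Here $4E$ comes from the errors on the views of the triple, and $4E$ from the jurors who hold none. Summing over $x$ and allowing for the changed values, we get $\|A(a-w)\|_1\le8En+8EDn$. By \eqref{far}, $E=\Omega(\sqrt n)=\Omega(\sqrt m)$.
\end{proof}

The volume argument above is the determinant bound of \citet{LSV}. It also shows that the domain restriction in (a) matters.

\begin{prop}
For all sufficiently large $m$ and every $k\ge m^2$, there are an unrestricted profile on $m$ alternatives and an electorate for which every $k$-jury drawn from the orders of the profile has error $\Omega(m)$.
\end{prop}

\begin{proof}
Let $n=\binom m2$. Let the columns of the $n\times n$ matrix $A$ record, by signs $\pm1$, the pairwise comparisons of $n$ independent uniformly random orders. The second moment matrix of a column is $\Sigma=\frac13(I+B^{\mathsf T}B)$, where $B$ is the oriented incidence matrix of the complete graph on the alternatives. Hence $\mathbb E(\det A)^2=n!\det\Sigma\ge n!\,3^{-n}$, and some choice of orders has $|\det A|\ge(n/3e)^{n/2}$. Comparing volumes gives $w\in[0,1)^n$ with $\|A(a-w)\|_\infty=\Omega(\sqrt n)$ for all $a\in\Z^n$. Increasing one coordinate to make the sum $k$ lowers this bound by at most $1$. For the electorate $w/k$, the jury $a$ has error $\frac12\|A(a-w)\|_\infty$.
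\end{proof}

\section{Conclusion}

The representative voter theorem holds on all median graphs, but its quantitative counterpart depends on their geometry. A jury can match every pairwise majority to within a constant number of seats in dimension at most two, and on median isometric subgraphs of $\Z^d$ for fixed $d$. There is no such constant for all median graphs of dimension three. In every fixed dimension from four onwards the worst-case error has order $\log k$.

Two quantitative gaps remain. We have not determined the order of $\err_3(k)$ between $(\log k)^{1/6}$ and $\log k$, and we do not know whether the factor $\log m$ in Theorem~\ref{alts}(a) is needed. It would also be interesting to know whether the constant in Theorem~\ref{lattice} can be made polynomial in $d$.

\end{document}
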